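# Sharp Limits of Subsampled Natural Gradient Algorithms under Squared Volume Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldshlager, Hu and Lin proved that subsampled natural gradient descent (SNG) with squared volume sampling converges at rate $\alpha/(\kappa\gamma)$ on quadratic model problems. Here $\alpha$ is the sketch-and-project rate, $\kappa$ is the condition number of the loss, and $\gamma$ is a second moment whose size was left open. We find the exact supremum $\Gamma$ of $\gamma$ for every Jacobian spectrum and every sample size $k$. We then show that the worst-case rate of optimally tuned SNG is $(4+o(1))\,\alpha/(\kappa\Gamma)$ as $\kappa\to\infty$. If the squared singular values decay like $i^{-s}$, then $\alpha$ grows like $k^s$, but this rate grows only like $k^{s^2/(s+1)}$. Superlinear scaling therefore survives exactly when $s$ exceeds the golden ratio. The same exponent governs almost every trajectory on an explicit problem with Gaussian features. Finally, we show that the momentum scheme SPRING improves the worst-case iteration count from $\Theta(\kappa\Gamma/\alpha)$ to $\Theta(\kappa(\Gamma+1/\alpha))$, and that no algorithm using the same samples attains the rate conjectured for SPRING.

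## 1. Introduction

Subsampled natural gradient descent [14] and its momentum variant SPRING [10] are standard optimizers for neural network wavefunctions [2]. Both solve a small underdetermined linear system at each step, which makes them relatives of sketch-and-project methods [11]. For linear systems, such methods benefit greatly from spectral decay: their rate $\alpha$ can grow like a high power of the sample size [4, 6].

Goldshlager, Hu and Lin [8] carried this theory over to general quadratic losses. Their bound contains a new factor $\gamma$, which limits the step size and could cancel part of the growth of $\alpha$. Under squared volume sampling they bound $\gamma$ for a single sample, for the full batch, and for orthonormal rows. For other cases they report a favorable experiment on a random Jacobian and ask for tighter bounds. They also conjecture an accelerated rate for SPRING, and they ask whether some algorithm can reduce the dependence on the condition number to its square root.

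Understanding $\gamma$ involves two questions. The first is how large it can be. The second is whether a large value actually slows the algorithm, since $\gamma$ might only reflect the norm chosen in the proof. We answer both for every spectrum, and we then determine how much of the loss momentum can recover.

| Quantity | Goldshlager, Hu and Lin | Worst case, this work |
|---|---|---|
| Second moment $\gamma$ | Special cases | Exactly $\Gamma$, with $\Gamma\le k$ |
| Rate of SNG | At least $\alpha/(\kappa\gamma)$ | $(4+o(1))\,\alpha/(\kappa\Gamma)$ |
| Rate of SPRING | Conjecture | $\Theta(\min\{\alpha,1/\Gamma\}/\kappa)$ |
| Rate of any algorithm | Open | At most $4\alpha/\kappa$ |

*Table 1. Results for a prescribed Jacobian spectrum under squared volume sampling.*

## 2. Contributions

We study the model problem of [8].

**Problem 2.1 (Consistent linear least-quadratics, LLQ).** Minimize $\frac12v^\top Hv-v^\top b$ over $v=J\theta$, where $J\in\mathbb R^{m\times n}$, $H\succ0$, and $b=HJ\theta^*$.

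We fix the singular values of $J$ and a bound on the condition number of $H$, and let everything else vary. Our contributions are as follows.

1. **We compute the worst-case second moment exactly.** Theorem 4.1 gives a closed formula for the supremum $\Gamma$ of $\gamma$. It implies the sharp bound $\gamma\le k$.

2. **We show that SNG pays the full factor $\Gamma$.** Theorem 5.1 determines the worst-case rate, including its leading constant for large $\kappa$. For power laws this gives the golden ratio threshold (Corollary 5.2). Tuning the regularization does not remove the loss (Proposition 5.3), and the loss also occurs almost surely (Theorem 5.4).

3. **We determine what acceleration can achieve.** No algorithm beats $4\alpha/\kappa$ in the worst case (Theorem 6.1). SPRING attains this limit up to a constant when $\alpha\Gamma=O(1)$, and only then (Theorem 6.2). The rate in Conjecture 6.2 of [8] is unattainable (Proposition 6.3).

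## 3. Background

The algorithms move only in the row space of $J$ and commute with rotations of the parameters. We may therefore assume
$$J^\top J=\operatorname{diag}(q_1,\dots,q_n),\qquad q_1\ge\dots\ge q_n>0 .$$
We write $x=\theta-\theta^*$ for the error, $r=HJ\theta-b=HJx$ for the function space gradient, and $u_i$ for the standard basis vectors.

### 3.1 SNG and SPRING

Each iteration draws a fresh set $S$ of $k$ rows. Starting from $\phi_0=0$, SPRING updates
$$\phi_{t+1}=\mu\phi_t+J_S^+(r_S-\mu J_S\phi_t),\qquad \theta_{t+1}=\theta_t-\eta\phi_{t+1}. \tag{1}$$
SNG is the case $\mu=0$. With regularization $\lambda>0$, the pseudoinverse is replaced by $J_S^\top(J_SJ_S^\top+\lambda I)^{-1}$. Unless stated otherwise we take $\lambda=0$ and $1\le k\le n$.

### 3.2 Squared Volume Sampling

Squared volume sampling (SVS) draws $S$ with probability proportional to $\det(J_SJ_S^\top+\lambda I)$. All our results concern this distribution.

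Let $e_l$ be the elementary symmetric polynomial of degree $l$, with $e_l=0$ for $l<0$, and let $q_{-i}$ be $q$ without its $i$th entry. Define
$$d_i=\frac{e_{k-1}(q_{-i})}{e_k(q)},\qquad p_i=q_id_i,\qquad \tau=\frac{e_k(q)}{e_{k-1}(q)},\qquad D=\operatorname{diag}(d_i).$$
Write $P=J_S^+J_S$. Lemma 4.1 of [8], where $D$ is called $\widetilde W$, gives
$$\mathbb E[J_S^+r_S]=DJ^\top r\quad\text{for all }r\in\mathbb R^m,\qquad \overline P:=\mathbb E[P]=\operatorname{diag}(p_i). \tag{2}$$
The three convergence parameters of [8] are
$$\alpha=\min_ip_i=p_n,\qquad \beta=\big\|\overline P^{-1/2}\,\mathbb E[P\overline P^{-1}P]\,\overline P^{-1/2}\big\|_2,\qquad \gamma=\max_{\|r\|=1}\mathbb E\|J_S^+r_S\|_{D^{-1}}^2 .$$
Of these, only $\alpha$ is determined by the spectrum.

### 3.3 Worst-Case Rates

The mean-square rate of (1) on an instance is
$$\rho=1-\limsup_{t\to\infty}\ \sup_{\|x_0\|=1}\big(\mathbb E\|x_t\|^2\big)^{1/t}.$$
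Let $\mathcal C(q,\kappa)$ be the set of LLQ instances with spectrum $q$, any number of rows, and $I\preceq H\preceq\kappa I$. Define
$$\rho_{\rm SNG}=\inf_{\mathcal C(q,\kappa)}\ \sup_{\eta>0,\ \mu=0}\rho,\qquad \rho_{\rm SPRING}=\inf_{\mathcal C(q,\kappa)}\ \sup_{\eta>0,\ 0\le\mu\le1}\rho .$$
Thus the hyperparameters are constant in time, but they may be tuned to the instance. Throughout, $\kappa>1$ and
$$\omega=\frac{4\kappa}{(\kappa+1)^2}.$$
The symbol $\asymp$ denotes equality up to constant factors, which may depend on the assumed decay law.

### 3.4 Related Works

The closest result is Theorem 5.1 of [8], which gives $\rho\ge\alpha/(\kappa\gamma)$ for SNG. We know of no previous result showing that the factor $\gamma$ is necessary.

Second moments under volume sampling are well understood for $k\ge n$. The case $k=n$ of our Theorem 4.1 follows from Dereziński and Warmuth [5], and Rhee, Byun and Seo [15] give sharp covariance bounds for larger samples. In the underdetermined regime, Dereziński, Liang and Mahoney [3] compute the Euclidean error of the minimum-norm interpolant under a determinantal design. Belhadji, Bardenet and Chainais [1] treat kernel interpolation in the native norm. The difficulty with $\gamma$ is that it uses a different norm from the one the interpolant minimizes, so one must control the direction of the step as well as its length.

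For linear systems, accelerated sketch-and-project achieves rate $\sqrt{\alpha/\beta}$ [9]. For variational Monte Carlo, Wang and Liu [16] prove stationarity bounds for SPRING when $\mu<1$ and give divergence examples at $\mu=1$. The idea that rarely sampled coordinates obstruct acceleration appears in Jain et al. [12], and we use it in Theorem 6.1.

## 4. The Worst-Case Second Moment

Define
$$w_j=\frac{q_1\cdots q_{j-1}\;e_{k-j}(q_{j+1},\dots,q_n)}{e_k(q)},\qquad \Gamma=\Gamma_k(q)=\sum_{j=1}^k\frac{w_j}{d_j}. \tag{3}$$
This formula has a probabilistic meaning. Draw a set $T\subset\{1,\dots,n\}$ of size $k-1$ with probability proportional to $q_T=\prod_{i\in T}q_i$. Then $\tau w_j$ is the probability that $j$ is the first index missing from $T$, and $\tau d_j=\Pr(j\notin T)$. Hence
$$w_j/d_j=\Pr(1,\dots,j-1\in T\mid j\notin T). \tag{4}$$

**Theorem 4.1 (Exact worst case of $\gamma$).** *For every spectrum $q$ and every $1\le k\le n$, the supremum of $\gamma$ over all $J$ with spectrum $q$ equals $\Gamma$. Moreover $1\le\Gamma\le k$, and*
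$$\frac h4\le\Gamma\le h,\qquad\text{where}\quad h=\min_{1\le j\le n+1}\Big(j+\frac{q_j}{\tau}\Big),\quad q_{n+1}=0 . \tag{5}$$
*For $\lambda>0$ and every $J$, we have $\gamma\le\Gamma_k(\tilde q)\le k$, where $\tilde q$ is the spectrum of $JJ^\top+\lambda I$.*

The proof is in Appendix A. Its main step bounds the expected squared length of the first $j$ coordinates of $J_S^+r_S$ by $(w_1+\dots+w_j)\|r\|^2$. A single family of Jacobians makes these bounds tight for all $j$ at once.

For a flat spectrum, (3) gives $\Gamma=n/(n-k+1)$, which is at most $2$ for $k\le n/2$. For geometric decay, (5) and the elementary bound $\tau\le\sum_{i\ge k}q_i$ give $\Gamma\asymp k$. The spectral decay that makes $\alpha$ grow quickly thus also allows $\gamma$ to grow.

## 5. Small-Sample Limits

We next show that $\Gamma$ governs the actual convergence rate. The rate $\rho$ does not depend on the choice of norm, so no other analysis can avoid this factor.

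**Theorem 5.1 (Worst-case rate of SNG).** *For every spectrum and every $1\le k<n$,*
$$\frac{4\kappa}{(\kappa+1)^2}\cdot\frac{\alpha}{\Gamma}\ \le\ \rho_{\rm SNG}\ \le\ \frac{4}{(\sqrt\kappa-1)^2}\cdot\frac{\alpha}{\Gamma}.$$
*The step size $\eta=2/(\Gamma(\kappa+1))$ guarantees the left-hand side on every instance.*

The ratio of the two sides tends to one as $\kappa\to\infty$, uniformly in $q$ and $k$. The first inequality combines Theorem 4.1 with the argument of [8], using a better step size. For the second, we choose $H$ so that errors in the leading coordinates create residuals on weak rows. Interpolating those residuals returns amplified errors to the leading coordinates. Stability forces a small step size, and the last coordinate then converges slowly. See Appendix B for the proof.

**Corollary 5.2 (Golden ratio threshold).** *Let $q_i\asymp i^{-s}$ with $s>1$, and let $k\le n/2$ and $\kappa\ge2$. Then*
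$$\alpha\asymp\frac{k^s}{n^s},\qquad \Gamma\asymp k^{s/(s+1)},\qquad \rho_{\rm SNG}\asymp\frac{k^{s^2/(s+1)}}{\kappa\,n^s}.$$
*In particular, the worst-case rate is superlinear in $k$ if and only if $s>(1+\sqrt5)/2$.*

For $1<s<(1+\sqrt5)/2$, the quantity $\alpha$ is superlinear while the rate of SNG is sublinear. To outgrow an iteration cost of order $k^2$ one needs $s>1+\sqrt3$, whereas $\alpha$ alone would suggest $s>2$. The scaling experiments in [8] have $s=4$, where the worst-case exponent is $16/5$. Those experiments use random singular vectors, which need not be close to the worst case.

The slowdown comes from interpolation, so it is natural to try regularization.

**Proposition 5.3 (Tuned regularization).** *Compute $\alpha$ and $\Gamma$ at $\lambda=0$, and suppose $\alpha\le1/2$, as holds whenever $k\le n/2$. Then regularized SNG with regularized SVS satisfies*
$$\inf_{\mathcal C(q,\kappa)}\ \sup_{\eta>0,\ \lambda\ge0}\rho\ \le\ \frac{32}{(\sqrt\kappa-1)^2}\cdot\frac\alpha\Gamma .$$

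The instances behind these results rely on rare batches, which could in principle affect the mean square without affecting a typical run. Our next example shows that typical runs can be just as slow. It lives on a continuous domain, so $\mathbb R^m$ is replaced by $L^2(\Omega,\nu)$, and SVS has density proportional to $\det(J_SJ_S^\top)$ with respect to $\nu^{\otimes k}$ [1].

**Theorem 5.4 (Almost sure slowdown).** *For each $s>1$ there are constants $k_0,C_1,C_2>0$ with the following property. For every $\kappa\ge6$ and every power of two $n$, there is an LLQ instance on a continuous domain with $i^{-s}\le q_i\le2^si^{-s}$ and $I\preceq H\preceq\kappa I$ such that, for all $k_0\le k\le n/2$, all $\eta>0$, and every $x_0$ with nonzero entries, SNG satisfies*
$$\liminf_{t\to\infty}\frac1t\log\|x_t\|^2\ \ge\ -C_1\frac{k^{s^2/(s+1)}}{\kappa\,n^s}\qquad\text{almost surely}.$$
*With the step size of Theorem 5.1, the corresponding $\limsup$ is almost surely at most $-C_2k^{s^2/(s+1)}/(\kappa n^s)$.*

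One instance works for all sample sizes, so the exponent describes the effect of increasing $k$ on a fixed problem. The construction and proof are in Appendix C.

## 6. Limits of Acceleration

We first allow arbitrary algorithms. A *batch algorithm* knows $J$ and $H$, receives independent SVS batches $S_1,S_2,\dots$, and computes $\theta_t$ from the first $t$ batches and the entries $b_{S_1},\dots,b_{S_t}$. It may use randomness and unlimited memory. In particular, it can evaluate every sampled residual at any parameter value.

**Theorem 6.1 (A limit for all algorithms).** *For every $q$, $k$ and $\kappa$ there are two instances in $\mathcal C(q,\kappa)$, with the same $J$ and $H$ and with $\theta^*=\pm u_n$, such that every batch algorithm satisfies*
$$\max_{\pm}\ \mathbb E\|\theta_t-\theta^*\|^2\ge(1-\omega\alpha)^t\qquad\text{for all }t.$$

Since $\omega\le4/\kappa$, no batch algorithm has a general guarantee that scales as $\kappa^{-1/2}$. For $k=1$ we have $\Gamma=1$, so plain SNG has exactly the best worst-case rate among all batch algorithms. For larger $k$ the two bounds differ by the factor $\Gamma$, and momentum can recover some or all of it.

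**Theorem 6.2 (Worst-case rate of SPRING).** *For every spectrum and every $1\le k\le n$,*
$$\frac1{216\,\kappa\,(\Gamma+1/\alpha)}\ \le\ \rho_{\rm SPRING}\ \le\ \min\Big\{\omega\alpha,\ \frac{32}{\Gamma(\sqrt\kappa-1)^2}\Big\}.$$
*The parameters $\mu=1-1/h$ and $\eta=1/(27\kappa h)$, with $h$ as in (5), guarantee the left-hand side on every instance.*

For $\kappa\ge2$ and $k<n$, the worst-case number of iterations per digit of accuracy is therefore $\Theta(\kappa\Gamma/\alpha)$ without momentum and $\Theta(\kappa(\Gamma+1/\alpha))$ with it. For power laws, SPRING restores the full $k^s$ scaling up to $k\asymp n^{(s+1)/(s+2)}$. In that range it is optimal among batch algorithms up to a constant.

Conjecture 6.2 of [8] asserts that tuned SPRING achieves the rate $\sqrt{\alpha/\beta}/(\kappa(H)\gamma)$ on every consistent instance. A variant of Theorem 6.1 with small $\beta$ disproves it.

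**Proposition 6.3 (The conjectured rate is unattainable).** *For every $\kappa\ge6$ there are $J\in\mathbb R^{3\times2}$ and $H$ with condition number $\kappa$ such that, for $k=1$, we have $\alpha=\omega$, $\beta\le3$ and $\gamma\le1$, while every batch algorithm satisfies*
$$\max_{\theta^*=\pm u_2}\mathbb E\|\theta_t-\theta^*\|^2\ge(1-\omega^2)^t\qquad\text{for all }t .$$

Here the conjectured rate is at least of order $\kappa^{-3/2}$, but no rate above $16\kappa^{-2}$ is possible. The conjecture thus fails even if its rate is multiplied by an arbitrarily small absolute constant. The proofs for this section are in Appendix D.

## Conclusions

We have shown that the factor $\gamma$ in the analysis of [8] is a real cost of SNG, and we have computed its worst case for every spectrum. Spectral decay still helps, but with a smaller exponent than in the theory of linear systems. Momentum removes this loss when $\alpha\Gamma$ is bounded, although it cannot beat $\alpha/\kappa$ in the worst case by more than a constant.

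Our lower bounds involving $\Gamma$ assume constant hyperparameters, and all our results assume SVS. It remains open which structural conditions on a neural network Jacobian keep $\gamma$ well below $\Gamma$.

## A. Proof of Theorem 4.1

We begin with the facts that involve only the spectrum.

**Lemma A.1 (Spectral estimates).** *The sequence $p_i$ is nonincreasing with sum $k$, and $d_i$ is nondecreasing. With $\tau_i=e_k(q_{-i})/e_{k-1}(q_{-i})$,*
$$\frac1{d_i}=q_i+\tau_i,\qquad 0\le\tau_i\le\tau,\qquad \frac{q_i}{q_i+\tau}\le p_i\le\min\Big\{1,\frac{q_i}\tau\Big\}. \tag{6}$$
*Moreover $1\le\Gamma\le k$, and (5) holds.*

*Proof.* The first claims follow from $p_i-p_j=(q_i-q_j)e_{k-1}(q_{-i,-j})/e_k(q)$, from counting monomials, and from the monotonicity of $e_{k-1}$ in each argument.

The recursion $e_l(q)=e_l(q_{-i})+q_ie_{l-1}(q_{-i})$ gives the formula for $1/d_i$. It also reduces $\tau_i\le\tau$ to Newton's inequality $e_ke_{k-2}\le e_{k-1}^2$ at $q_{-i}$. Together with $\tau d_i\le1$, this proves (6).

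By (4), each term $w_j/d_j$ lies in $[0,1]$ and the first equals $1$, so $1\le\Gamma\le k$. Since $\sum_iw_i=1/\tau$, for every $j$ we have
$$\Gamma\le j-1+(q_j+\tau)\sum_{i\ge j}w_i\le j+q_j/\tau .$$
Thus $\Gamma\le h$. For the reverse bound, if $i\ne j$ then
$$\Pr(i\notin T\mid j\notin T)=\frac{e_{k-1}(q_{-i,-j})}{e_{k-1}(q_{-j})}\le\frac{\tau_j}{q_i}\le\frac{\tau}{q_i}.$$
Let $j_0$ be the largest index with $q_{j_0}\ge j_0\tau$, or $0$ if there is none. Taking $j=j_0+1$ in (5) gives $h\le2(j_0+1)$. For $1\le j\le j_0$, a union bound in (4) gives $w_j/d_j\ge1-(j-1)/j_0$. Summing, or using $\Gamma\ge1$ if $j_0=0$, yields $\Gamma\ge(j_0+1)/2\ge h/4$. ∎

The next lemma controls the direction of a minimum-norm solution.

**Lemma A.2 (Partial norms).** *Let $A\in\mathbb R^{k\times n}$ have full row rank, let $x=A^+y$, and let $K\subset\{1,\dots,n\}$. Then*
$$\det(AA^\top)\,\|x_K\|^2\le\sum_{|T|=k-1,\ K\not\subset T}\det[A_{:,T},y]^2 .$$

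*Proof.* Expand $\det(AA^\top+yy^\top)-\det(AA^\top)$ by the matrix determinant lemma and by Cauchy–Binet. This gives
$$\det(AA^\top)\,y^\top(AA^\top)^{-1}y=\sum_{|T|=k-1}\det[A_{:,T},y]^2, \tag{7}$$
whose left side is $\det(AA^\top)\|x\|^2$.

Let $A(\ell)$ be $A$ with the columns in $K$ multiplied by $\ell\ge1$. By Cauchy–Binet, $\det(A(\ell)A(\ell)^\top)\le\ell^{2|K|}\det(AA^\top)$. The vector $(x_K/\ell,x_{K^c})$ solves the scaled system, so its norm is at least that of $A(\ell)^+y$. Applying (7) to $A(\ell)$ gives
$$\sum_T\ell^{2|T\cap K|}\det[A_{:,T},y]^2\le\ell^{2|K|}\det(AA^\top)\big(\ell^{-2}\|x_K\|^2+\|x_{K^c}\|^2\big).$$
Divide by $\ell^{2|K|}$ and let $\ell\to\infty$ to obtain
$$\sum_{T\supset K}\det[A_{:,T},y]^2\le\det(AA^\top)\|x_{K^c}\|^2 .$$
Subtracting this from (7) proves the lemma. ∎

*Proof of Theorem 4.1.* **Upper bound.** Let $\Pi_T$ be the orthogonal projector onto the span of the columns $J_{:,T}$. By Cauchy–Binet, the normalizing constant of SVS is $e_k(q)$, and
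$$\sum_{|S|=k}\det[J_{S,T},r'_S]\det[J_{S,T},r_S]=q_T\;r'^\top(I-\Pi_T)r . \tag{8}$$
Apply Lemma A.2 with $A=J_S$ and $K=\{1,\dots,j\}$, sum over the batches of positive probability, and use (8) with $r'=r$. We obtain
$$\mathbb E\sum_{i\le j}(J_S^+r_S)_i^2\le\frac{\|r\|^2}{e_k(q)}\sum_{T\not\supset\{1,\dots,j\}}q_T=\|r\|^2\sum_{i\le j}w_i .$$
The weights $1/d_i$ are positive and nonincreasing. Summation by parts, and separately the case $j=n$, give
$$\mathbb E\|J_S^+r_S\|^2_{D^{-1}}\le\Gamma\|r\|^2,\qquad \tau\,\mathbb E\|J_S^+r_S\|^2\le\|r\|^2 . \tag{9}$$

**Sharpness.** Let $z=(\delta,\delta^2,\dots,\delta^n)^\top$ with $\delta>0$. For small $\epsilon>0$, set
$$J=\begin{bmatrix}(\operatorname{diag}(q)-n\epsilon^2zz^\top)^{1/2}\\ \epsilon\,\mathbf 1z^\top\end{bmatrix}\in\mathbb R^{2n\times n}. \tag{10}$$
Then $J^\top J=\operatorname{diag}(q)$. The lower $n$ rows are equal, so a batch contains at most one of them.

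Consider $S=T\cup\{n+i\}$, and let $z_{T^c}$ be $z$ with its entries in $T$ set to zero. After its last row is divided by $\epsilon$, the matrix $J_S$ converges as $\epsilon\to0$ to the full-rank matrix with rows $\sqrt{q_j}\,u_j^\top$ for $j\in T$, followed by $z^\top$. Hence
$$\epsilon^{-2}\Pr(S)\to\frac{q_T\|z_{T^c}\|^2}{e_k(q)},\qquad \epsilon J_S^+r_S\to\frac{z_{T^c}}{\|z_{T^c}\|^2}\,r_{n+i}. \tag{11}$$
As $\delta\to0$, the unit vector $z_{T^c}/\|z_{T^c}\|$ tends to $u_j$, where $j$ is the first index missing from $T$. For $r=u_{n+1}$, the second moment matrix of $J_S^+r_S$ therefore tends to $\operatorname{diag}(w_j)$ when $\epsilon\to0$ and then $\delta\to0$. So $\sup\gamma\ge\sum_jw_j/d_j=\Gamma$.

**Regularization.** Complete the normalized columns of $J$ to an orthogonal matrix $U$, and let $\tilde J=U\operatorname{diag}(\tilde q)^{1/2}$. Regularized SVS for $J$ is unregularized SVS for $\tilde J$. Coordinate $i\le n$ of the regularized step equals $\sqrt{q_i/\tilde q_i}\,(\tilde J_S^+r_S)_i$. The matrix $\widetilde W$ of [8] is $\operatorname{diag}(d_i(\tilde q))_{i\le n}$. Since $q_i\le\tilde q_i$, applying (9) to $\tilde J$ gives $\gamma\le\Gamma_k(\tilde q)$. ∎

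**Remark A.3.** Formula (2) also follows from this calculation. Polarize (7) with one argument equal to a column of $J_S$, and apply (8) with $r'$ equal to that column of $J$. Singular batches contribute zero to this sum. Thus (2) and (9) use the domain only through Cauchy–Binet. Its integral form, Andréief's identity, shows that both hold in $L^2(\Omega,\nu)$.

## B. Proofs for the Mean-Square Rate of SNG

We set up the hard instances for general $\mu\in[0,1]$, since Appendix D uses them too. For $a\in[1,\kappa]$, the matrix
$$H(a)=\begin{bmatrix}a&c\\c&\kappa+1-a\end{bmatrix},\qquad c=\sqrt{(a-1)(\kappa-a)}, \tag{12}$$
has eigenvalues $1$ and $\kappa$. The ratio $c^2/a$ equals $0$ at $a=1$ and $(\sqrt\kappa-1)^2$ at $a=\sqrt\kappa$. Take $J$ from (10), and let $H$ act as $H(a_i)$ on coordinates $(i,n+i)$, with off-diagonal entry $c_i$.

With $A_S=J_S^+(HJ)_S$, iteration (1) multiplies the state $(x,\phi)$ by
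$$F_S=\begin{bmatrix}I-\eta A_S&-\eta\mu(I-P)\\A_S&\mu(I-P)\end{bmatrix}.$$
Let $\mathcal T$ be the linear map $V\mapsto\mathbb E[V\circ F_S]$ on quadratic forms, and let $\operatorname{spr}$ denote the spectral radius.

We compute the limit of $\mathcal T$ as $\epsilon\to0$ and then $\delta\to0$. Batches of upper rows converge to the following process. Draw a $k$-set $R$ with probability $q_R/e_k(q)$, so that $\Pr(i\in R)=p_i$, and put
$$\phi_i^+=\begin{cases}a_ix_i,&i\in R,\\ \mu\phi_i,&i\notin R,\end{cases}\qquad x^+=x-\eta\phi^+ .$$
For the remaining batches, use (11), the limit $r_{n+i}\to c_i\sqrt{q_i}\,x_i$, and the boundedness of $P$. We find that $\mathcal T$ converges to the positive map
$$(\mathcal T_0V)(x,\phi)=\mathbb E\,V(x^+,\phi^+)+\Big(\sum_ic_i^2q_ix_i^2\Big)\sum_jw_jV(-\eta u_j,u_j). \tag{13}$$
The remaining batches contribute only $O(\epsilon)$ to $\mathbb EF_S$. Hence $\mathbb EF_S$ converges to the direct sum of the matrices
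$$\overline F_i=\begin{bmatrix}1-\eta p_ia_i&-\eta\mu(1-p_i)\\p_ia_i&\mu(1-p_i)\end{bmatrix}.$$

**Lemma B.1 (Reduction to the limit).** *Let $\rho_0=1-\operatorname{spr}(\mathcal T_0)$. Then $\rho_0\le1-\operatorname{spr}(\overline F_i)^2$ for each $i$. If a constant $C\geq0$ bounds $\rho_0$ for all $\eta\ge0$ and $\mu\in[0,1]$, then $\rho_{\rm SPRING}\le C$. If it does so for $\mu=0$, then $\rho_{\rm SNG}\le C$.*

*Proof.* We first check that $\rho=1-\operatorname{spr}(\mathcal T)$, despite the restriction $\phi_0=0$. Fix $\varrho>1-\rho$. The initial states whose second moments are $O(\varrho^t)$ form a subspace, which is invariant under every $F_S$ of positive probability. It contains every $(x,0)$, since $\phi_{t+1}=(x_t-x_{t+1})/\eta$. It therefore contains every $(0,A_Sx)$, and by averaging every $(0,DJ^\top HJx)$. So it is the whole space, and $\operatorname{spr}(\mathcal T)\le1-\rho$. The reverse inequality is immediate.

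Jensen's inequality gives $\operatorname{spr}(\mathcal T)\ge\operatorname{spr}(\mathbb EF_S)^2$, and the first claim follows in the limit. Since $H\succeq I$, we also have $\operatorname{tr}\mathbb EF_S\le2n-\eta k$. Thus $\rho>0$ forces $\eta\le4n$. On the compact set $[0,4n]\times[0,1]$ of parameters, both limits defining $\mathcal T_0$ are uniform. The other claims follow from continuity of the spectral radius. ∎

**Lemma B.2 (Stability condition).** *For any $\mu\in[0,1]$, if $\rho_0>0$ then*
$$\eta\sum_{j}\frac{w_j}{d_j}\cdot\frac{c_j^2}{a_j}<2 .$$

*Proof.* Let $L_j$ be geometric, with $\Pr(L_j=l)=p_j(1-p_j)^l$ for $l\ge0$, and let $G_j=1+\mu+\dots+\mu^{L_j}$. For scalars $x,\phi$, define
$$V_j(x,\phi)=\mathbb E\big(x-\eta(G_j-1)\phi\big)^2 .$$
This is the mean square of coordinate $j$ just before it is next sampled. Conditioning on whether $L_j=0$ gives
$$V_j(x,\phi)=p_jx^2+(1-p_j)V_j(x-\eta\mu\phi,\mu\phi).$$
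We also have
$$V_j\big((1-\eta a_j)x,a_jx\big)=x^2\,\mathbb E(1-\eta a_jG_j)^2\ge x^2(1-2\eta a_j\mathbb EG_j).$$
Combining these yields
$$\mathbb EV_j(x_j^+,\phi_j^+)\ge V_j(x_j,\phi_j)-2\eta a_jp_j\,\mathbb E[G_j]\,x_j^2 .$$
Furthermore, $V_j(-\eta,1)=\eta^2\mathbb EG_j^2\ge\eta^2\mathbb EG_j$, since $G_j\ge1$.

Now set $V=\sum_jc_j^2V_j(x_j,\phi_j)/(a_jd_j\mathbb EG_j)$. By (13),
$$\mathcal T_0V-V\ge\Big(\sum_ic_i^2q_ix_i^2\Big)\Big(-2\eta+\eta^2\sum_j\frac{w_jc_j^2}{d_ja_j}\Big).$$
If the stated condition fails, then $V$ is nonzero and $\mathcal T_0V\ge V\ge0$. Positivity gives $\mathcal T_0^tV\ge V$ for all $t$, so $\operatorname{spr}(\mathcal T_0)\ge1$. ∎

*Proof of Theorem 5.1.* By (2) and (9), one SNG step satisfies
$$\mathbb E\|x^+\|_{D^{-1}}^2\le\|x\|^2_{D^{-1}}-(Jx)^\top(2\eta H-\eta^2\Gamma H^2)Jx .$$
For the stated step size and any eigenvalue $y\in[1,\kappa]$ of $H$,
$$2\eta y-\eta^2\Gamma y^2=\frac{4y(\kappa+1-y)}{\Gamma(\kappa+1)^2}\ge\frac\omega\Gamma .$$
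Since $J^\top J\succeq\alpha D^{-1}$, the first inequality follows.

For the second, take $a_j=\sqrt\kappa$ for $j<n$ and $a_n=1$. Since $k<n$, we have $w_n=0$. By Lemma B.2, $\rho_0>0$ requires $\eta<2/(\Gamma(\sqrt\kappa-1)^2)$. For $\mu=0$, the matrix $\overline F_n$ has eigenvalue $1-\eta\alpha$, so $\rho_0\le2\eta\alpha$. Lemma B.1 completes the proof. ∎

*Proof of Corollary 5.2.* From (6) and $\sum_ip_i=k$,
$$\frac{2k\,q_{2k}}{q_{2k}+\tau}\le k\le\frac k2+\frac1\tau\sum_{i>k/2}q_i .$$
Thus $q_{2k}\le\tau\le(2/k)\sum_{i>k/2}q_i$, and $\tau\asymp k^{-s}$. Since $q_n\le\tau$, (6) gives $\alpha\asymp q_n/\tau$. Finally, (5) gives $\Gamma\asymp\min_j(j+(k/j)^s)\asymp k^{s/(s+1)}$. Apply Theorem 5.1. ∎

*Proof of Proposition 5.3.* Suppose the left side exceeds $\rho_1>0$. Take the instance used for Theorem 5.1, append $N$ zero rows to $J$, and extend $H$ by the identity. Choose $\eta,\lambda$ with $\rho>\rho_1$.

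The zero rows do not affect the step. The number $l$ of original rows in a batch has probability proportional to $e_l(\tilde q)\binom N{k-l}\lambda^{k-l}$, where $\tilde q$ is the spectrum of $JJ^\top+\lambda I$ before padding. Given $l$, those rows follow regularized SVS with sample size $l$.

The iterate does not move when $l=0$, so $\Pr(l>0)>\rho_1$. As $N\to\infty$, this bounds $N\lambda$ in terms of $q$, $k$ and $\rho_1$. In particular $\lambda\to0$, and $\liminf\operatorname{tr}\mathbb EA_S\ge\liminf\mathbb E\,l\ge\rho_1$. The trace argument of Lemma B.1 then bounds $\eta$ in terms of $n$ and $\rho_1$.

Take the successive limits $N\to\infty$, $\epsilon\to0$ and $\delta\to0$ along subsequences on which $\eta$ converges and $N\lambda\to\Lambda$. The limiting map is the mixture of the maps (13) for sample sizes $l=0,\dots,k$, with weights proportional to $e_l(q)\Lambda^{k-l}/(k-l)!$. It has the form (13), with $d_i$ and $w_j$ replaced by their averages $\hat d_i$ and $\hat w_j$. Lemma B.2 uses only the marginals of $R$, so the proof of Theorem 5.1 gives
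$$\rho_1\le\frac{4q_n\hat d_n}{\hat\Gamma(\sqrt\kappa-1)^2},\qquad\hat\Gamma=\sum_{j\le k}\hat w_j/\hat d_j .$$

Let $q'$ be $q$ with $N$ entries $\Lambda/N$ appended, or $q'=q$ if $\Lambda=0$. Since $\binom Nl(\Lambda/N)^l\to\Lambda^l/l!$, the averages $\hat d_i,\hat w_j$ are the limits of the quantities $d_i',w_j'$ for $q'$ at sample size $k$. By $\tau_i\le\tau$ in (6), appending entries cannot decrease $\tau$. Hence $h'\tau'=\min_j(j\tau'+q_j')\ge h\tau$, and
$$\frac{q_nd_n'}{\Gamma'}\le\frac{4q_n}{h'\tau'}\le\frac{4q_n}{\Gamma\tau}\le\frac{8\alpha}\Gamma .$$
The last step uses $q_n/\tau\le\alpha/(1-\alpha)\le2\alpha$, which follows from (6). ∎

## C. Proof of Theorem 5.4

**The instance.** Split the first $n-1$ parameters into blocks $\{j,\dots,2j-1\}$, for $j=1,2,4,\dots,n/2$. The domain is a disjoint union of one copy of $\mathbb R^j\times\mathbb R^j$ for each block, with standard Gaussian measure, and one atom of mass $1$. At a point $(\xi,\zeta)$ of the piece for block $j$, let
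$$v_\theta(\xi,\zeta)=j^{-s/2}\langle\xi,\theta^{(j)}\rangle ,$$
where $\theta^{(j)}$ is that block of $\theta$. At the atom, let $v_\theta=n^{-s/2}\theta_n$. Then $q_i=j^{-s}$ on block $j$, and $q_n=n^{-s}$.

Let $H$ act as $H(2)$ from (12) on each pair of coordinate functions $(\xi_i,\zeta_i)$, and as the identity on the orthogonal complement of all these functions. Thus $c=\sqrt{\kappa-2}\ge2$.

**The dynamics of one block.** Rows from different pieces are orthogonal, so the SVS density factorizes. A standard Gaussian $l\times j$ matrix $X$ has $\mathbb E\det(XX^\top)=l!\binom jl$. It follows that the numbers of samples in the pieces are distributed as the block counts of a $k$-set $R$ drawn with probability $q_R/e_k(q)$. In particular, the atom is sampled with probability $\alpha$, and by (6) the count $l$ in block $j$ satisfies
$$\Pr(l<j)\le j(1-p_j)\le j^{s+1}\tau . \tag{14}$$

Given $l$, the sampled vectors $\xi$ form a matrix $X$ whose Gaussian law is reweighted by $\det(XX^\top)$. The sampled vectors $\zeta$ remain independent standard Gaussians. The error $x\in\mathbb R^j$ of the block therefore evolves as
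$$x^+=(I-2\eta P)x-\sigma\|x\|Z,\qquad \sigma=\eta c,\quad P=X^+X,\quad Z=X^+g,$$
where $g$ is a standard Gaussian vector independent of $X$.

The law of $X$ is invariant under rotations on the right. Hence $P$ is a uniformly random projector of rank $l$. For $l\ge1$, the direction of $Z$ is uniform in the range of $P$, and $\|Z\|$ is independent of both.

The reweighting makes $XX^\top$ a standard Wishart matrix with $j+2$ degrees of freedom. For an $l\times l$ standard Wishart matrix $W$ with $f$ degrees of freedom, $\|g\|^2/(g^\top W^{-1}g)$ is $\chi^2_{f-l+1}$ and independent of $g$ [13, Theorem 3.2.12]. So $\|Z\|^2$ is a ratio $\chi_l^2/\chi^2_{j-l+3}$ of independent variables. For $j\ge8$, this gives
$$\mathbb E\big[\|Z\|^2\mid l=1\big]=\frac1j,\qquad \mathbb E\big[\|Z\|^{-2}\mid l=j\big]=\frac3{j-2}\le\frac4j . \tag{15}$$

By rotation invariance, the increments of $\log\|x_t\|^2$ in the block are independent and identically distributed. Their positive part is integrable, since $\mathbb E\|Z\|^2<\infty$. Call their mean $\Lambda_j$.

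**Lemma C.1 (Spherical averages).** *Let $W$ be uniform on a centered sphere of radius $\varrho>0$ in a subspace of dimension $l\ge2$. Then for every vector $y$,*
$$\mathbb E\log\|y+W\|^2\ge\Big(1-\frac2l\Big)\log(\|y\|^2+\varrho^2)+\frac2l\log\max\{\|y\|^2,\varrho^2\}.$$

*Proof.* Assume $y\neq0$. Generate $W$ by choosing a uniform plane in the subspace and then a uniform point on its circle. Let $f$ be the fraction of $\|y\|^2$ lying in the plane, so that $\mathbb Ef\le2/l$. With $A=\|y\|^2+\varrho^2$, the average over the circle is
$$\log\frac{A+\sqrt{A^2-4\varrho^2\|y\|^2f}}2 .$$
This is concave in $f\in[0,1]$. It equals $\log A$ at $f=0$ and $\log\max\{\|y\|^2,\varrho^2\}$ at $f=1$. Bound it below by its chord and average over $f$. ∎

**Lemma C.2 (Almost sure instability).** *There is an absolute constant $j_1\ge256$ such that $\Lambda_j>0$ whenever $j\ge j_1$, $\Pr(l=j)\ge3/4$, and $\eta>256/(c^2j)$.*

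*Proof.* Take $\|x\|=1$ and put $y=(I-2\eta P)x$.

Suppose first that $\sigma>1/2$. For $l=j$, Lemma C.1, Jensen's inequality and (15) bound the conditional mean of $\log\|x^+\|^2$ below by $\log(j/16)$. For $l<j$, we use $\|x^+\|^2\ge\|(I-P)x\|^2$. This stochastically dominates one squared coordinate of a uniform unit vector, whose mean logarithm is at least $\mathbb E\log\chi_1^2-\log j\ge-\log(4j)$. Hence
$$\Lambda_j\ge\tfrac34\log(j/16)-\tfrac14\log(4j)>0 .$$

Now suppose that $\sigma\le1/2$. Then $\eta\le1/4$, so $-8\eta\le\log\|y\|^2\le0$. We bound the conditional mean for each value of $l$.

- If $l=0$, it is zero. If $2\le l<j$, it is at least $-8\eta$ by Lemma C.1.
- If $l=j$, it is at least $-8\eta+\frac12\log(1+\sigma^2j/4)$. This uses Lemma C.1, (15), and the convexity of $v\mapsto\log(1+\sigma^2/v)$.
- If $l=1$, put $A=\|(I-P)x\|^2$, so that $\mathbb E[1/A]=(j-2)/(j-3)\le2$. The function $v\mapsto\log(A+v^2)$ has second derivative at least $-1/(4A)$. By Taylor's theorem, the symmetry of $Z$, and (15), the conditional mean is at least $-8\eta-\sigma^2/j$.

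Combining these bounds gives
$$\Lambda_j\ge\tfrac38\log(1+\sigma^2j/4)-8\eta-\sigma^2/j .$$
If $\sigma^2j\le4$, the right side is at least $\eta^2c^2j/32-8\eta$, which is positive by assumption. If $\sigma^2j>4$, use $8\eta\le4\sigma$. For $\sigma\le1/20$, the right side exceeds $\frac38\log2-0.21>0$. For $\sigma>1/20$, it exceeds $\frac38\log(1+j/1600)-3$, which is positive for large $j_1$. ∎

*Proof of Theorem 5.4.* Let $j$ be the largest power of two with $j^{s+1}\tau\le1/4$. The proof of Corollary 5.2 gives $\tau\asymp k^{-s}$ and $\tau\ge n^{-s}$. For large enough $k_0$, it follows that $j\asymp k^{s/(s+1)}$ and $j_1\le j\le n/2$. By (14), $\Pr(l=j)\ge3/4$.

If $\eta>256/(c^2j)$, Lemma C.2 and the strong law of large numbers show that the error in block $j$ diverges almost surely. Otherwise $\eta\le1/2$. The last coordinate is multiplied by $1-\eta$ whenever the atom is sampled, so almost surely
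$$\lim_{t\to\infty}\frac1t\log x_{t,n}^2=2\alpha\log(1-\eta)\ge-4\alpha\eta\ge-\frac{1024\,\alpha}{(\kappa-2)j}.$$
Since $\alpha\asymp(k/n)^s$, this proves the first claim.

By Remark A.3, the convergence guarantee in Theorem 5.1 holds on this domain. Markov's inequality and the Borel–Cantelli lemma turn it into the second claim. ∎

## D. Proofs for the Limits of Acceleration

### D.1 Arbitrary algorithms

**Lemma D.1 (Hiding the solution in one row).** *Suppose $J_{mn}=\sqrt{\omega q_n}$, and let $\pi=\Pr(m\in S)$. There is an $H$ with extreme eigenvalues $1$ and $\kappa$ such that every batch algorithm has $\max_{\theta^*=\pm u_n}\mathbb E\|\theta_t-\theta^*\|^2\ge(1-\pi)^t$.*

*Proof.* The matrix $\operatorname{diag}(1,\kappa)$ maps $(\sqrt\kappa,1)$ to a multiple of $(1,\sqrt\kappa)$. The cosine between these vectors is $\sqrt\omega$, which is the equality case of the Kantorovich inequality. The cosine between $Ju_n$ and $u_m$ is also $\sqrt\omega$. We can therefore choose $H$ on their span so that $HJu_n$ is a multiple of $u_m$, and extend it by the identity.

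For $\theta^*=\pm u_n$, the vector $b$ then vanishes outside row $m$. With probability $(1-\pi)^t$ this row has not been sampled, and the algorithm sees the same data for both signs. On this event, the average of its two squared errors is $\|\theta_t\|^2+1\ge1$. ∎

*Proof of Theorem 6.1.* Let $J$ have rows $\sqrt{q_i}\,u_i^\top$ for $i<n$, followed by $\sqrt{(1-\omega)q_n}\,u_n^\top$ and $\sqrt{\omega q_n}\,u_n^\top$. The last row is sampled with probability $\omega q_ne_{k-1}(q_{-n})/e_k(q)=\omega\alpha$. Apply Lemma D.1. ∎

*Proof of Proposition 6.3.* For $\kappa\ge6$ we have $\omega\le1/2$. Let
$$J=U\operatorname{diag}(1-\omega,\omega)^{1/2},\qquad U=\frac1{\sqrt2}\begin{bmatrix}1&\sqrt{1-\omega}\\1&-\sqrt{1-\omega}\\0&\sqrt{2\omega}\end{bmatrix}.$$
Then $\|J\|_F=1$, so $\overline P=J^\top J$ and $\alpha=\omega$. Theorem 4.1 gives $\gamma\le1$.

The rows are sampled with probabilities $\pi_1=\pi_2=(1-\omega^2)/2$ and $\pi_3=\omega^2$. The rows $U_i$ have squared norms $1-\omega/2$, $1-\omega/2$ and $\omega$. Therefore
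$$\beta=\Big\|\sum_i\frac{\|U_i\|^2}{\pi_i}U_i^\top U_i\Big\|_2\le\frac{2-\omega}{1-\omega^2}+\frac{\|U_3\|^4}{\pi_3}\le3 .$$
Lemma D.1 applies with $\pi=\omega^2$. ∎

### D.2 Proof of Theorem 6.2

**Upper bound on the rate.** Theorem 6.1 gives $\rho_{\rm SPRING}\le\omega\alpha$, which also implies the other bound when $\Gamma<2$.

Suppose $\Gamma\ge2$. Then (5) gives $q_1\ge\tau$, so $p_1\ge1/2$. Use the instances of Appendix B with $a_1=1$ and $a_j=\sqrt\kappa$ for $j>1$. By Lemma B.2, $\rho_0>0$ requires
$$\eta<\frac2{(\Gamma-1)(\sqrt\kappa-1)^2}\le\frac4{\Gamma(\sqrt\kappa-1)^2}.$$
The characteristic polynomial of $\overline F_1$ is
$$f(y)=(y-1)\big(y-\mu(1-p_1)\big)+\eta p_1y .$$
If $\eta\le1/8$, then $f(1)\ge0$ and $f(1-2\eta)\le-2\eta(p_1-2\eta)+\eta p_1\le0$. So $f$ has a root in $[1-2\eta,1]$, and $\rho_0\le4\eta$. If $\eta>1/8$, then $\rho_0\le1\le8\eta$. In both cases $\rho_0\le8\eta$, and Lemma B.1 gives the claim.

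**Lower bound on the rate.** Use the stated parameters, and define the diagonal matrices
$$B=\big(I-\mu(I-\overline P)\big)^{-1},\qquad M=(BD)^{-1},\qquad Q=BD^{-1}.$$
We have $1\le B_i\le h$ and $B_i-1=\mu(1-p_i)B_i$. By (6), $(1-p_i)/d_i=\tau_i$ and $q_i(1-p_i)\le\tau p_i$. It follows that
$$\frac{B_i-1}{d_i}\le(h-1)\tau,\qquad Q_i\le q_i+h\tau,\qquad q_i(B_i-1)^2\le h^2\tau p_i,\qquad M_i\le\Big(1+\frac1{h\alpha}\Big)q_i . \tag{16}$$

Let $y=x-\eta(B-I)\phi$. This is a matrix version of the usual auxiliary sequence for heavy ball methods [7]. Iteration (1) becomes
$$y^+=y-\eta B\xi,\qquad \xi=J_S^+r_S-\mu(P-\overline P)\phi,\qquad \mathbb E\xi=DJ^\top r .$$
Consequently,
$$\mathbb E\|y^+\|_M^2=\|y\|_M^2-2\eta\langle Jx,r\rangle+2\eta^2\langle J(B-I)\phi,r\rangle+\eta^2\,\mathbb E\|\xi\|_Q^2 . \tag{17}$$
Put $\Phi=\tau\phi^\top\overline P\phi$. We claim that
$$\mathbb E\|J(P-\overline P)\phi\|^2\le4h\Phi . \tag{18}$$

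To see this, write $\phi=\phi'+\phi''$, where $\phi'$ keeps the coordinates with $q_i\ge\tau$. For any $j$, Cauchy–Schwarz gives
$$\|J(I-P)\phi'\|^2\le\Big(\sum_{i<j}q_i\|(I-P)u_i\|^2+q_j\Big)\|\phi'\|^2 .$$
Each term of the sum has mean $q_i(1-p_i)\le\tau$. Optimize over $j$, and note that $p_i\ge1/2$ on the support of $\phi'$. This gives
$$\mathbb E\|J(I-P)\phi'\|^2\le h\tau\|\phi'\|^2\le2h\tau\,\phi'^\top\overline P\phi' .$$
On the support of $\phi''$ we have $q_i\le2\tau p_i$. Since $J^\top J\preceq D^{-1}$, applying (9) to the vector $J\phi''$ gives
$$\mathbb E\|JP\phi''\|^2\le h\|J\phi''\|^2\le2h\tau\,\phi''^\top\overline P\phi'' .$$
Centering can only decrease these two second moments, so (18) follows from $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$.

By (9) and (16), $\mathbb E\|J_S^+r_S\|_Q^2\le2h\|r\|^2$. By (16), (18) and $\tau\,\mathbb E\|(P-\overline P)\phi\|^2\le\Phi$, we have $\mathbb E\|(P-\overline P)\phi\|_Q^2\le5h\Phi$. Also, (16) gives $2\langle J(B-I)\phi,r\rangle\le h(\Phi+\|r\|^2)$. Substituting into (17),
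$$\mathbb E\|y^+\|_M^2\le\|y\|_M^2-2\eta\langle Jx,r\rangle+\eta^2h\big(5\|r\|^2+11\Phi\big). \tag{19}$$

The two terms of $\phi^+=\mu(I-P)\phi+J_S^+r_S$ are orthogonal. Since $1-\mu^2(1-p_i)\ge\max\{p_i,1/h\}$, (9) gives
$$\tau\,\mathbb E\|\phi^+\|^2\le\Big(1-\frac1{2h}\Big)\tau\|\phi\|^2-\frac\Phi2+\|r\|^2 . \tag{20}$$
Define $V=\|y\|_M^2+22\eta^2h\tau\|\phi\|^2$. Combining (19) and (20) cancels $\Phi$ and yields
$$\mathbb EV^+\le V-2\eta\langle Jx,r\rangle+27\eta^2h\|r\|^2-11\eta^2\tau\|\phi\|^2\le V-\eta\|Jx\|^2-11\eta^2\tau\|\phi\|^2 .$$
The second step uses $\|r\|^2\le\kappa\langle Jx,r\rangle$, the choice $27\eta\kappa h=1$, and $H\succeq I$.

Finally, (16) gives $\|(B-I)\phi\|_M^2\le h\tau\|\phi\|^2$, and hence
$$\tfrac12\|x\|_M^2\le V\le2\Big(1+\frac1{h\alpha}\Big)\|Jx\|^2+24\eta^2h\tau\|\phi\|^2 .$$
Thus $\mathbb EV^+\le(1-\rho_*)V$, where
$$\rho_*=\min\Big\{\frac{\eta}{2(1+1/(h\alpha))},\ \frac{11}{24h}\Big\}=\frac1{54\kappa(h+1/\alpha)}.$$
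Iterating gives $\mathbb E\|x_t\|_M^2\le2(1-\rho_*)^t\|x_0\|_M^2$. The theorem follows from $h\le4\Gamma$. ∎
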